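\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\zs}{z_{\mathrm s}}
\newcommand{\xs}{x_{\mathrm s}}
\newcommand{\funk}{\mathfrak{d}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}

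\begin{document}
\title{Safe Linear-Quadratic Control Under Slowly Varying Disturbances:
Storage Indices and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safe controller that estimates a slowly varying disturbance loses performance relative to the best safe trajectory in hindsight. This paper studies the exact order of that loss for discrete-time linear plants. The cost is time invariant and strongly convex quadratic, plus an optional convex piecewise affine term. The state, input, and disturbance sets are full-dimensional polytopes, and the barrier conditions are strictly feasible. Each such problem has a storage index $r$, the smallest order of an invariant zero at one among its critical active patterns. If $r$ is finite and the disturbance increments are bounded by a small $\omega$, the minimax regret over $T$ steps has order $T\omega^{2r/(2r+1)}$ up to an additive constant, even if the current disturbance is known. If $r$ is infinite, the regret is $O(1+T\omega)$. This is tight whenever a state constraint has a positive steady-state multiplier at an interior disturbance. Every finite index occurs for a nilpotent plant with box constraints. One controller attains all these rates without contraction or linear independence assumptions. For input-affine nonlinear plants with strictly feasible linearizations and a strongly convex steady-state Lagrangian, we prove an $O(1+T\omega^{2/3})$ bound and give conditions under which the exact exponent is $2/3$ or one.
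\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontrol} barrier functions (CBFs) turn a state constraint into conditions on the current input~\cite{ames,agrawal}. When an unknown disturbance acts on the plant, these conditions must hold with a margin. If the disturbance changes slowly, past transitions predict it well and a small margin suffices. It is natural to expect the loss of performance to be proportional to the rate of change.

Liu \textit{et al.}~\cite{liu} prove a bound of this kind. They compare observer-based CBF filters with an oracle filter that knows the current disturbance. Under linear independence of the active constraints (LICQ) and contraction of the oracle closed loop, the cost difference is at most linear in the cumulative bound on the disturbance increments, plus a transient. The oracle, however, filters a given nominal command and may itself be far from optimal. The comparison does not show how much is lost relative to the best safe behavior, or how much of that loss is unavoidable.

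Several neighboring problems are understood. Without constraints, regret against the offline optimum admits path-length bounds~\cite{lichenli}. With constraints, there are bounds against policy classes~\cite{lidasli,asgari} and against optimal steady states~\cite{nonhoff}, and regret can be minimized over safe linear policies~\cite{martin}. Lin \textit{et al.}~\cite{lin} treat the constrained offline optimum through decaying perturbation bounds, which they obtain from regularity of the active constraints. Baby and Wang~\cite{baby} obtain the rate $T^{1/3}V^{2/3}$, up to logarithms, for linear-quadratic control without state constraints, where $V$ is the variation of a comparator's policy parameters. These results do not identify the minimax rate of a given constrained plant under slowly varying disturbances.

This paper asks what that rate is and which property of the plant determines it. The contributions are as follows.
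\begin{enumerate}
\item For strictly feasible linear-quadratic problems with a time-invariant, strongly convex cost and full-dimensional polytopic sets, we define a storage index $r\in\{1,\ldots,n,\infty\}$. For finite $r$ and a small increment bound $\omega$, the long-run minimax regret per step has order $\omega^{2r/(2r+1)}$. For infinite $r$ it is $O(\omega)$, which is tight when safety has a positive steady-state price. The exponents are thus $2/3,4/5,6/7,\ldots$ and $1$.
\item We give a controller that enforces the barrier conditions and attains these rates without using $r$. For finite $r$, the lower bound also covers the oracle of~\cite{liu} with any nominal controller, and controllers with an exact preview of $c\,\omega^{-1/(2r+1)}$ steps for a small $c>0$.
\item For input-affine nonlinear plants with strictly feasible linearizations and a strongly convex steady-state Lagrangian, we show that the exponent $2/3$ is always attainable. It is optimal in the presence of a strictly complementary interior steady state of index one. For smooth costs it improves to one under a rank condition.
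\end{enumerate}

Several ingredients are classical. Rotated costs come from economic predictive control~\cite{diehl}, and tracking an estimated steady-state target comes from offset-free control~\cite{pannocchia}. Our tracking law adapts the gauge construction of Blanchini and Miani~\cite{blanchini}, written in the Funk metric~\cite{funk} and applied along a path as in~\cite{manchester}. The index is computed by a Wong sequence~\cite{berger}. Invariant zeros also appear in the stability analysis of CBF filters~\cite{mestres}. The new step is a cost inequality that switches between nonunique multipliers. It yields both the upper and the lower regret bounds.

Section~\ref{sec:pre} describes the model and the index, and Section~\ref{sec:problem} defines the regret. Section~\ref{sec:control} constructs the controller. Section~\ref{sec:analysis} contains the main results, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

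\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Norms are Euclidean, $\ri$ denotes relative interior, and polytopes are compact. For sequences, $\Delta y_t=y_{t+1}-y_t$ and $\nabla y_t=y_t-y_{t-1}$. The positive constants $c$ and $K$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the plant, the cost, the sets, and the retention factors. They may change from line to line. We use Hoffman's bound~\cite{hoffman}: the distance to the nonempty solution set of a fixed finite linear system is at most a constant times the largest violation.

\subsection{System Settings}
Consider the plant
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t)+d_t,
\end{equation}
where $f:\bR^{n+m}\to\bR^n$ is $C^2$ and affine in $u$. The safe set $\cC$, the input set $\cU$, and the disturbance set $\cD$ are polytopes with nonempty interior. Write $\cC=\{x:h(x)\ge0\}$ with $h(x)=Hx-s$, where $H$ has unit rows. For $A_\alpha=\diag(\alpha_i)$ with $\alpha_i\in[0,1)$, the barrier condition is
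\begin{equation}\label{eq:cbf}
h(x_{t+1})\ge A_\alpha h(x_t).
\end{equation}
Let $z=(x,u)$, $\cZ=\cC\times\cU$, and $N=[I_n\ 0]$. The stage cost is $\ell=\ell_0+p$, where $\ell_0$ is $C^2$ and $p$ is a maximum of finitely many affine functions. The \emph{linear-quadratic (LQ) case} is $f(z)=Ax+Bu$ with $\ell_0$ quadratic and Hessian $Q\succ0$. It allows $p\neq0$, for example $1$-norm terms.

Let $f_{\bar z}(z)=f(\bar z)+Df(\bar z)(z-\bar z)$.
\begin{assumption}[Strict feasibility]\label{as:feas}
For all $\bar z\in\cZ$, $x\in\cC$, and $d\in\cD$, some $u\in\cU$ satisfies $h(f_{\bar z}(x,u)+d)>A_\alpha h(x)$.
\end{assumption}
For a linear plant, this is strict feasibility of~\eqref{eq:cbf}, which follows from the feasibility and LICQ hypotheses of~\cite{liu}. By compactness there is $\gamma>0$ with the following property. For $\bar z\in\cZ$, $d\in\cD$, and $b\in\cC_\gamma=\{b:h(b)\ge-\gamma\one\}$, some $\kappa\in\cU$ satisfies
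\begin{equation}\label{eq:margin}
h(f_{\bar z}(b,\kappa)+d)\ge A_\alpha h(b)+2\gamma\one .
\end{equation}
Set $\bar\lambda=L_\ell\diam(\cZ)/\gamma$, where $L_\ell$ is the sum of Lipschitz constants of $\ell_0$ and $p$ on $\cZ$.

\begin{assumption}[Strongly convex Lagrangian]\label{as:convex}
There is $\mu>0$ such that $D^2(\ell_0+\lambda\tr f)\succeq\mu I$ on $\cZ$ whenever $\norm\lambda\le2\bar\lambda$.
\end{assumption}
This assumption always holds in the LQ case. Otherwise, it requires the curvature of the cost to dominate that of the plant. Both assumptions are in force throughout.

\subsection{Steady-State Prices and the Storage Index}
With $G(z)=x-f(z)$, the dynamics read
\begin{equation}\label{eq:G}
G(z_t)=d_t+x_t-x_{t+1}.
\end{equation}
The optimal steady-state cost is $\varphi(d)=\min\{\ell(z):z\in\cZ,\ G(z)=d\}$. Let $P$ equal $p$ on $\cZ$ and $+\infty$ elsewhere. We call $(d,\lambda)\in\cD\times\bR^n$ a \emph{price point} if some $\zs\in\cZ$ satisfies
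\begin{equation}\label{eq:kkt}
G(\zs)=d,\qquad v:=DG(\zs)\tr\lambda-D\ell_0(\zs)\tr\in\partial P(\zs).
\end{equation}
Its first-order gap and its rotated cost are
\[
\Gamma(z)=P(z)-P(\zs)-v\tr(z-\zs)\ge0,\qquad
\rho(z)=\ell(z)-\varphi(d)-\lambda\tr(G(z)-d).
\]

\begin{lemma}[Steady-state prices]\label{lem:price}
Every $d\in\cD$ belongs to a price point. The price points form a compact set on which $\norm\lambda\le\bar\lambda$. The point $\zs=\zs(d)$ in~\eqref{eq:kkt} is the unique optimal steady state, and on $\cZ$
\begin{equation}\label{eq:growth}
\Gamma(z)+\tfrac\mu2\norm{z-\zs}^2\le\rho(z)\le\Gamma(z)+K\norm{z-\zs}^2 .
\end{equation}
The function $\varphi$ is convex and $\bar\lambda$-Lipschitz on $\cD$. At $d\in\inte\cD$, its derivative in a direction $e$ is the largest $\lambda\tr e$ over the price points $(d,\lambda)$. Any two price points satisfy
\begin{equation}\label{eq:mono}
\mu\norm{\zs(d)-\zs(d')}^2\le\rho(\zs(d'))+\rho'(\zs(d))=(\lambda'-\lambda)\tr(d'-d).
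\end{equation}
\end{lemma}

Write $\xs=N\zs$. The \emph{critical cell} of a price point is the polytope $F=\{z\in\cZ:\Gamma(z)=0\}$. For $p=0$, it is the face of $\cZ$ on which the constraints with positive multipliers are active. Let $\cT$ be the linear span of $F-F$, and let $\bar G=DG(\zs(d))$. Define
\begin{equation}\label{eq:wong}
\cW_0=\{0\},\qquad \cW_{k+1}=\{N\zeta:\zeta\in\cT,\ \bar G\zeta\in\cW_k\}.
\end{equation}
The \emph{index} of the price point is the least $k$ with $\cW_k\not\subseteq\bar G\cT$, or $\infty$ if there is none. The subspaces $\cW_k$ increase and are constant for $k\ge n$, so a finite index is at most $n$.

In the LQ case we identify $G$ with the matrix $[I-A\ \ {-B}]$. The \emph{storage index} $r_*$ of the problem is the smallest index among the price points for which $G(F)$ meets $\inte\cD$. This last condition is automatic when $d\in\inte\cD$. Only finitely many cells occur.

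For an interpretation, apply~\eqref{eq:wong} to each Kronecker block of the pencil $\xi\mapsto[\xi I-A\ \ {-B}]$ restricted to $\cT$. The index is the size of the smallest Jordan block at $\xi=1$. A finite index $r$ therefore describes a chain of $r$ integrators that can absorb disturbances at no first-order cost.

\section{Problem Formulation}\label{sec:problem}
The state is measured exactly, and $x_0\in\cC$ is arbitrary. The disturbances $d_{-1},d_0,\ldots\in\cD$ satisfy $\norm{d_t-d_{t-1}}\le\omega_t$, where $\omega_t$ is known by step $t$ and $d_{-1}$ is known initially. By~\eqref{eq:plant}, the controller knows $d_{-1},\ldots,d_{t-1}$ when it selects $u_t$. Controllers are deterministic and know the model and the cost. The certified and realized variations are
\[
\Omega_T=\sum_{t=0}^{T-1}\omega_t,\qquad V_T=\sum_{t=0}^{T-1}\norm{d_t-d_{t-1}}\le\Omega_T .
\]

A trajectory is \emph{safe} if $z_t\in\cZ$ for $0\le t<T$ and $x_T\in\cC$. A controller is safe if its trajectory is safe for every admissible disturbance sequence. Let $J_T^*$ be the least cost of a safe trajectory from $x_0$, computed with the entire sequence known. The regret is
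\[
\Reg(T)=\sum_{t=0}^{T-1}\ell(z_t)-J_T^* .
\]
For $\omega_t\equiv\omega$, the minimax regret $\cR(T,\omega)$ is the infimum over safe controllers of the supremum of $\Reg(T)$ over admissible sequences. The comparator and the controllers in our lower bounds need not satisfy~\eqref{eq:cbf}. The controllers in our upper bounds do satisfy it.

We say that \emph{safety has a positive price} if some price point with $d\in\inte\cD$ has its cell inside $\{z:h_i(x)=0\}$ for some $i$. This holds if a state constraint has a positive steady-state multiplier at such a $d$.

\section{Robust Safe Control}\label{sec:control}
\subsection{Tracking Without a Reference Margin}
Optimal steady states often lie on the boundary of $\cZ$, so the reference may have no slack. We measure the tracking error on $\cC$ by the Funk distance of $\cC_\gamma$,
\[
\funk(y,x)=\max_i\log\frac{h_i(y)+\gamma}{h_i(x)+\gamma}.
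\]
Suppose we are given a reference $(\hat x_t,\hat u_t)\in\cZ$, an estimate $\hat d_t\in\cD$, and a bound $E_t$ with $\norm{d_t-\hat d_t}\le E_t\le\gamma$. The input is computed in two steps.
\begin{enumerate}
\item Divide the segment from $\hat x_t$ to $x_t$ into a fixed, sufficiently large number of equal parts. One part suffices for a linear plant. Assign $\hat u_t$ to $\hat x_t$. If a node $y$ has input $u_y$, extend the ray from $y$ through the next node $x$ until it meets the boundary of $\cC_\gamma$ at $b$. Write $x=(1-\tau)y+\tau b$. Take $\kappa$ from~\eqref{eq:margin} with $\bar z=(y,u_y)$ and $d=\hat d_t$, and assign $u_x=(1-\tau)u_y+\tau\kappa$ to $x$. Let $u$ be the input assigned to $x_t$, with $u=\hat u_t$ if $x_t=\hat x_t$.
\item Take $\kappa'$ from~\eqref{eq:margin} with $\bar z=(x_t,u)$, $b=x_t$, and $d=\hat d_t$. Apply $u_t=(1-E_t/\gamma)u+(E_t/\gamma)\kappa'$.
\end{enumerate}
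Each choice of $\kappa$ or $\kappa'$ is a linear feasibility problem in $m$ variables.

\begin{proposition}[Safe tracking]\label{prop:track}
Suppose $\hat x_t^+:=f(\hat z_t)+\hat d_t\in\cC$ for all $t$. Then the resulting trajectory is safe and
\begin{equation}\label{eq:track}
\sum_{t=0}^{T-1}\norm{z_t-\hat z_t}\le K\Big(1+\sum_{t=0}^{T-1}E_t+\sum_{t=0}^{T-2}\norm{\hat x_{t+1}-\hat x_t^+}\Big).
\end{equation}
It satisfies~\eqref{eq:cbf} at every step at which $h(\hat x_t^+)\ge A_\alpha h(\hat x_t)$.
\end{proposition}

\subsection{Design with Steady-State Targets}
For $\omega_t\le\gamma$, the \emph{target controller} applies this law with
\begin{equation}\label{eq:target}
\hat d_t=d_{t-1},\qquad E_t=\omega_t,\qquad \hat z_t=\zs(\hat d_t).
\end{equation}
Here $\hat x_t^+=\hat x_t$, so~\eqref{eq:cbf} always holds. If $\zs$ is Lipschitz, Proposition~\ref{prop:track} and Lemma~\ref{lem:price} give
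\begin{equation}\label{eq:targetcost}
\sum_{t=0}^{T-1}\ell(z_t)\le\sum_{t=0}^{T-1}\varphi(d_t)+K(1+\Omega_T).
\end{equation}
It remains to find how far a clairvoyant trajectory can improve on steady-state operation, and whether a causal controller can do the same.

\section{Theoretical Analysis}\label{sec:analysis}
\subsection{Perturbation Analysis of Steady-State Prices}
When $d$ crosses a kink of $\varphi$, the multiplier jumps. A trajectory can profit by storing at one price and releasing at the other. The following relation limits that profit.

Let $\bar r=r-1$ for $r\in\{1,\ldots,n\}$ and $\bar r=n$ for $r=\infty$. Two price points $(a,\lambda)$ and $(a',\lambda')$ are \emph{$r$-linked} if there are vectors $\nu_0,\ldots,\nu_{\bar r}$ of norm at most $K$, with $\nu_n=0$ when $r=\infty$, such that
\begin{align}
\norm{\nu_0-(\lambda'-\lambda)}&\le K\norm{a-a'},\label{eq:link0}\\
\big|\nu_k\tr(G(z)-a)-\nu_{k-1}\tr(x-\xs(a))\big|&\le K\big(\rho(z)+\rho'(z)+\norm{a-a'}\big)\label{eq:link}
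\end{align}
for all $z\in\cZ$ and $1\le k\le\bar r$. The constant must be uniform over the pairs considered. Any two price points are $1$-linked, with $\nu_0=\lambda'-\lambda$.

\begin{proposition}[Links in the LQ case]\label{prop:lq}
In the LQ case, the set of price points is a finite union of polytopes $\cP_1,\ldots,\cP_J$. On the projection $\cD_i$ of $\cP_i$ to the $d$ coordinate, $\zs$ is affine and $\varphi$ is quadratic. In particular, $\zs$ is Lipschitz on $\cD$. If $\cD_i\cap\cD_j$ meets $\inte\cD$, every point of $\cP_i$ is $r_*$-linked to every point of $\cP_j$.
\end{proposition}

For nonlinear plants, write $\cZ=\{z:Mz\le b_{\cZ}\}$. The \emph{rank condition} requires that, for each $d\in\cD$ and each subset $S$ of the rows active at $\zs(d)$, the restriction of $DG(\zs(d))$ to $\ker M_S$ be injective or surjective.

\begin{proposition}[Links under the rank condition]\label{prop:rank}
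If $p=0$ and the rank condition holds, then $\zs$ is Lipschitz on $\cD$ and any two price points are $\infty$-linked.
\end{proposition}

\subsection{A Cost Inequality for All Safe Trajectories}
For an integer $L\ge1$ and $j,t\in\mathbb Z$, define
\[
\theta_j(t)=\frac1{1+e^{\,j-t/L}},\qquad w_j(t)=\theta_{j-1}(t)-\theta_j(t).
\]
Each derivative of the logistic function is bounded by a multiple of its first derivative. Hence
\begin{equation}\label{eq:weights}
\sum_jw_j(t)=1,\qquad w_j(t)\asymp w_{j+1}(t)\asymp e^{-|t/L-j|},\qquad
|\nabla^k\theta_j(t)|\le KL^{-k}w_j(t)
\end{equation}
for $1\le k\le n+1$. Unless indicated otherwise, sums over $t$ run from $0$ to $T-1$.

\begin{proposition}[Switching between prices]\label{prop:switch}
Let $(a_j,\lambda_j)$, $j\in\mathbb Z$, be price points with rotated costs $\rho_j$, and let consecutive ones be $r$-linked. There is a constant $L_0$ such that, for $L\ge L_0$, every safe trajectory satisfies
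\begin{align}
\sum_t\ell(z_t)\ge{}&\sum_{t,j}w_j(t)\Big[\varphi(a_j)+\lambda_j\tr(d_t-a_j)+\tfrac12\rho_j(z_t)-\tfrac KL\norm{d_t-a_j}\Big]\notag\\
&-K\Big(1+TL^{-2r}+\sum_j\norm{\zs(a_{j+1})-\zs(a_j)}\Big).\label{eq:switch}
\end{align}
The term $TL^{-2r}$ is absent when $r=\infty$.
\end{proposition}
Changing the price over $L$ steps costs $L^{-2r}$ per step. Using a price that is $L$ steps old costs $\omega L$. The balance of these two terms gives the exponent.

\subsection{Regret Analysis}
\begin{theorem}[Minimax regret in the LQ case]\label{thm:lq}
Consider the LQ case under Assumption~\ref{as:feas}. Let $\beta=2r_*/(2r_*+1)$, with $\beta=1$ if $r_*=\infty$. There are $c,K,\bar\omega>0$ such that the following hold for all $T\ge1$ and $x_0\in\cC$.
\begin{enumerate}
\item[(a)] If $\omega_t\le\gamma$ for all $t$, the target controller is safe, satisfies~\eqref{eq:cbf}, and has
\[
\Reg(T)\le K\big(1+\Omega_T+T^{1-\beta}V_T^{\beta}\big).
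\]
\item[(b)] If $r_*<\infty$ or safety has a positive price, then for $0<\omega\le\bar\omega$,
\[
cT\omega^\beta-K\le\cR(T,\omega)\le K(1+T\omega^\beta).
\]
\item[(c)] If $r_*<\infty$, the lower bound in (b) also holds for controllers that know $d_t,\ldots,d_{t+k}$ at step $t$, where $0\le k\le c\,\omega^{-1/(2r_*+1)}$.
\end{enumerate}
\end{theorem}

Thus regret linear in the variation is attainable against the clairvoyant optimum if and only if $r_*=\infty$. Zeros away from one, including unstable zeros, do not affect the exponent. When $r_*$ is finite, the leading loss does not come from estimation or margins. It comes from having to decide whether to store a disturbance before knowing whether it will reverse.

\begin{theorem}[Nonlinear plants]\label{thm:nl}
Under Assumptions~\ref{as:feas} and~\ref{as:convex}, there are $c,K,\bar\omega>0$ such that the following hold for all $T\ge1$, $x_0\in\cC$, and $0<\omega\le\bar\omega$.
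\begin{enumerate}
\item[(a)] $\cR(T,\omega)\le K(1+T\omega^{2/3})$.
\item[(b)] If a price point with $d\in\inte\cD$ has index one and $\zs(d)\in\ri F$, then $\cR(T,\omega)\ge cT\omega^{2/3}-K$.
\item[(c)] If $p=0$ and the rank condition holds, the target controller has $\Reg(T)\le K(1+\Omega_T)$ whenever $\omega_t\le\gamma$ for all $t$.
\item[(d)] If safety has a positive price, then $\cR(T,\omega)\ge cT\omega-K$.
\end{enumerate}
\end{theorem}

\paragraph{Every finite index occurs}
A safety constraint can create a fractional exponent in a plant with no integrator. Fix $r\ge1$, let $n=r+1$, and consider the nilpotent plant
\[
x_1^+=u_1+d_1,\qquad x_i^+=x_{i-1}+d_i\ \ (2\le i\le r),\qquad
x_n^+=u_1+\sum_{i=1}^r(-1)^i\binom ri x_i-u_2+d_n ,
\]
where subscripts denote coordinates. With $R=r2^{r+2}$, take
\[
\cC=\prod_{i=1}^r[-i,i]\times[-R,0],\qquad \cU=[-1,1]\times[0,R],\qquad \ell=\tfrac12\norm z^2-x_n+u_2 .
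\]
Let $A_\alpha=0$, and let $\cD$ be a small cube centered at zero. The input $(0,R/2)$ verifies Assumption~\ref{as:feas}. For $r=1$, one may read $x_1$ as a battery level, $x_2$ as grid import relative to its limit, and $u_2$ as backup generation.

Since $\zs(0)=0$, only $x_n\le0$ and $u_2\ge0$ can be active at an optimal steady state. On a face that fixes at most one of them, $G\cT=\bR^n$, so the index is infinite. The price point $(0,0)$ has the cell $\{x_n=u_2=0\}$. A chain $G\zeta_0=0$, $G\zeta_i=N\zeta_{i-1}$ of length $k$ in its direction space corresponds to $(G-\xi N)\sum_i\zeta_i\xi^i=O(\xi^k)$. Modulo $\xi^k$, the first $r$ rows give $x_i=(1-\xi)^{-i}u_1$, and the last row gives $\xi^ru_1=0$. Every chain of length less than $r$ therefore extends, while a chain of length $r$ with $u_1(0)\ne0$ does not. Hence $r_*=r$.

\paragraph{Relation to contraction}
Suppose an active pattern of a linear plant satisfies LICQ and has a contractive branch in the sense of~\cite{liu}. Let $H_{\mathcal B}$ and $E_{\mathcal J}$ be its barrier and input rows, and put $\cT=\ker H_{\mathcal B}\times\ker E_{\mathcal J}$. The branch Jacobian has the form $A+BY$ with $E_{\mathcal J}Y=0$. It leaves $\ker H_{\mathcal B}$ invariant and has no eigenvalue one, so $G\cT\supseteq\ker H_{\mathcal B}$. By LICQ, $H_{\mathcal B}B$ is surjective on $\ker E_{\mathcal J}$. Thus $G\cT=\bR^n$, and such a face has infinite index.

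\section{Conclusions and Future Work}\label{sec:end}
For strictly feasible LQ problems, the storage index decides whether regret against the best safe trajectory can be linear in the disturbance variation. When it cannot, the index gives the exact exponent, and tracking the estimated steady state attains it.

Theorem~\ref{thm:nl} does not classify all nonlinear problems. It leaves open the cases in which neither (b) nor (c) applies. Our analysis also needs a time-invariant, strongly convex cost, whereas the oracle comparison in~\cite{liu} allows time-varying Lipschitz costs. The exponents for merely convex costs and for lower-dimensional disturbance sets are not determined here.

\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conf.}, 2019.
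\bibitem{agrawal} A. Agrawal and K. Sreenath, ``Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation,'' in \emph{Robotics: Science and Systems}, 2017.
\bibitem{liu} C. Liu, L. Wu, A. Alan, S. Shi, and B. De Schutter, ``Robust safe control under uncertainty: Estimation, contraction, and regret bounds,'' arXiv preprint, Nov. 2026.
\bibitem{lichenli} Y. Li, X. Chen, and N. Li, ``Online optimal control with linear dynamics and predictions: Algorithms and regret analysis,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{lidasli} Y. Li, S. Das, and N. Li, ``Online optimal control with affine constraints,'' in \emph{Proc. AAAI}, 2021.
\bibitem{asgari} K. Asgari and M. J. Neely, ``Online constrained control of storage systems via simplex disturbance-action policies,'' arXiv:2609.07690, 2026.
\bibitem{nonhoff} M. Nonhoff, E. Dall'Anese, and M. A. M\"uller, ``Online convex optimization for robust control of constrained dynamical systems,'' arXiv preprint, 2024.
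\bibitem{martin} A. Martin, L. Furieri, F. D\"orfler, J. Lygeros, and G. Ferrari-Trecate, ``Safe control with minimal regret,'' in \emph{Proc. L4DC}, 2022.
\bibitem{lin} Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, ``Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{baby} D. Baby and Y.-X. Wang, ``Optimal dynamic regret in LQR control,'' arXiv:2206.09257, 2022.
\bibitem{diehl} M. Diehl, R. Amrit, and J. B. Rawlings, ``A Lyapunov function for economic optimizing model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 3, 2011.
\bibitem{pannocchia} G. Pannocchia and J. B. Rawlings, ``Disturbance models for offset-free model-predictive control,'' \emph{AIChE J.}, vol. 49, no. 2, 2003.
\bibitem{blanchini} F. Blanchini and S. Miani, ``Any domain of attraction for a linear constrained system is a tracking domain of attraction,'' \emph{SIAM J. Control Optim.}, vol. 38, no. 3, 2000.
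\bibitem{funk} A. Papadopoulos and M. Troyanov, ``From Funk to Hilbert geometry,'' in \emph{Handbook of Hilbert Geometry}. EMS, 2014.
\bibitem{manchester} I. R. Manchester and J.-J. E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 6, 2017.
\bibitem{berger} T. Berger and S. Trenn, ``The quasi-Kronecker form for matrix pencils,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 33, no. 2, 2012.
\bibitem{mestres} P. Mestres, S. S. Mousavi, and A. D. Ames, ``Dynamical properties of safety filters for linear systems and affine control barrier functions,'' arXiv:2603.17401, 2026.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, no. 4, 1952.
\end{thebibliography}

\appendices
\section{Steady-State and Safety Proofs}

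\paragraph{Proof of Lemma~\ref{lem:price}}
Fix $z\in\cZ$, $d\in\cD$, and $\norm e\le\gamma$. By~\eqref{eq:margin}, the map $x'\mapsto(f_z(x',\cU)+d+e)\cap\cC$ has nonempty convex values on $\cC$, and its graph is closed. Kakutani's theorem gives $z'\in\cZ$ with $G(z)+DG(z)(z'-z)=d+e$. If $(z,\lambda)$ satisfies the inclusion in~\eqref{eq:kkt}, then $\lambda\tr DG(z)(z'-z)\le L_\ell\diam(\cZ)$. Maximizing over $e$ yields
\begin{equation}\label{eq:lambdabound}
\lambda\tr(d-G(z))+\gamma\norm\lambda\le\gamma\bar\lambda .
\end{equation}
In particular, price points have $\norm\lambda\le\bar\lambda$. They form a closed set because the graph of $\partial P$ is closed.

The function $\ell(z)+\lambda\tr(d-G(z))$ is convex in $z\in\cZ$ and affine in $\lambda$ on the ball $\norm\lambda\le2\bar\lambda$. It therefore has a saddle point. There the inclusion in~\eqref{eq:kkt} holds and $\lambda\tr(d-G(z))\ge0$. By~\eqref{eq:lambdabound}, $\lambda$ is interior to the ball, so $G(z)=d$. Thus a price point exists.

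At any price point, Taylor expansion of $\ell_0-\lambda\tr G$ gives~\eqref{eq:growth} with $\ell(\zs)$ in place of $\varphi(d)$. Restricting to $G(z)=d$ shows that $\zs$ is the unique minimizer, and~\eqref{eq:growth} follows. Evaluating $\rho$ and $\rho'$ at each other's steady states gives~\eqref{eq:mono}. It also gives
\[
\lambda\tr(d'-d)\le\varphi(d')-\varphi(d)\le\lambda'^{\top}(d'-d).
\]
These inequalities imply convexity and the Lipschitz bound. With $d'=d+\tau e$, $\tau\downarrow0$, and compactness, they give the directional derivative. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:track}}
The definition of $\funk$ gives the triangle inequality. With $b$ and $\tau$ as in the first design step,
\[
\funk(y,x)=-\log(1-\tau)=\log\frac{\norm{b-y}}{\norm{b-x}} .
\]
Thus $\funk$ is additive along segments. Since $b$ has distance at least $\gamma$ from $\cC$, we have $\funk(y,x)\asymp\norm{x-y}$ and $\tau\le\norm{x-y}/\gamma$.

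Consider consecutive nodes $y,x$ with successors $y^+,x^+$ under $\hat d_t$, and suppose $y^+\in\cC$. Taylor expansion at $(y,u_y)$ gives
\[
x^+=(1-\tau)y^++\tau b',\qquad \norm{b'-f_{(y,u_y)}(b,\kappa)-\hat d_t}\le K\tau .
\]
Choose the subdivision so that $K\tau\le\gamma$. Then $h(b')\ge A_\alpha h(b)+\gamma\one\ge0$. Hence $x^+\in\cC$, and the barrier inequality passes from $(y,y^+)$ to $(x,x^+)$. Let $\bar h=\max_{i,\,x\in\cC}h_i(x)$ and $q=\bar h/(\bar h+\gamma)<1$. Then
\[
e^{-\funk(y^+,x^+)}\ge1-\tau+\tau(1-q)\ge(1-\tau)^q,
\]
so $\funk(y^+,x^+)\le q\,\funk(y,x)$.

Induction along the segment shows that $\tilde x=f(x_t,u)+\hat d_t$ lies in $\cC$ and inherits the barrier inequality from the reference. It also gives $\funk(\hat x_t^+,\tilde x)\le q\,\funk(\hat x_t,x_t)$ and $\norm{u-\hat u_t}\le K\norm{x_t-\hat x_t}$. Since $f$ is affine in the input and $H$ has unit rows,
\[
h(x_{t+1})\ge(1-E_t/\gamma)h(\tilde x)+(E_t/\gamma)\big(A_\alpha h(x_t)+2\gamma\one\big)-E_t\one .
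\]
This proves safety and the claim about~\eqref{eq:cbf}. Finally, $\norm{x_{t+1}-\tilde x}+\norm{u_t-u}\le KE_t$, and therefore
\[
\funk(\hat x_{t+1},x_{t+1})\le q\,\funk(\hat x_t,x_t)+K\big(E_t+\norm{\hat x_{t+1}-\hat x_t^+}\big).
\]
Summing proves~\eqref{eq:track}. \hfill$\square$

\section{Integrator Chains and Links}

\begin{lemma}[Chains]\label{lem:chain}
Let a price point have index $r$, with $\cT$ and $\bar G$ as in~\eqref{eq:wong}.
\begin{enumerate}
\item[(i)] Every $\nu_0\perp\bar G\cT$ extends to $\nu_0,\ldots,\nu_{\bar r}$ such that $\nu_k\tr\bar G=\nu_{k-1}\tr N$ on $\cT$ for $1\le k\le\bar r$, with $\nu_n=0$ if $r=\infty$.
\item[(ii)] If $r<\infty$, a dense set of $\zeta_0\in\cT\cap\ker\bar G$ extend to $\zeta_0,\ldots,\zeta_{r-1}\in\cT$ with $\bar G\zeta_k=N\zeta_{k-1}$ for $1\le k<r$ and $N\zeta_{r-1}\notin\bar G\cT$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\nu\perp\cW_{k+1}$, the functional $\nu\tr N$ on $\cT$ vanishes on the kernel of the map $\cT\to\bR^n/\cW_k$ induced by $\bar G$. It therefore equals $\nu'^{\top}\bar G$ on $\cT$ for some $\nu'\perp\cW_k$. For finite $r$ we have $\nu_0\perp\cW_{r-1}$, and $r-1$ applications give (i).

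For $r=\infty$ we have $\cW_n=\cW_{n+1}\subseteq\bar G\cT$. Choose $\nu\mapsto\nu'$ linearly on $\cW_n^\perp$, and extend it to a matrix $R$ on $\bR^n$. Write $\det(I-\xi R)=\sum_{i=0}^nc_i\xi^i$ and set
\begin{equation}\label{eq:close}
\nu_k=\sum_{i=0}^kc_iR^{k-i}\nu_0 .
\end{equation}
The relations hold because $\nu_0\tr\bar G=0$ on $\cT$. The Cayley--Hamilton theorem gives $\nu_n=0$.

For (ii), $\cW_k$ consists of the vectors $N\zeta_{k-1}$ over all chains of length $k$ starting in $\cT\cap\ker\bar G$. Every chain of length less than $r$ extends, so every $\zeta_0$ starts a chain of length $r$. The chains with $N\zeta_{r-1}\in\bar G\cT$ form a proper subspace of these chains. Its complement is dense.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:lq}}
Let $F_1,\ldots,F_J$ be the projections of the bounded faces of the epigraph of $P$. The function $P$ is affine on each $F_i$. The graph of $\partial P$ is the union of the products $F_i\times F_i^*$, where $F_i^*=\bigcap_{z\in F_i}\partial P(z)$ is a polyhedron. Let $\cP_i$ consist of the price points with $(\zs,v)\in F_i\times F_i^*$, discarding empty sets. It is a bounded projection of a polyhedron, hence a polytope.

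The graph of $\zs$ over $\cD_i$ is convex, so $\zs$ is affine and $\varphi$ is quadratic there. For a fixed $z_i\in F_i$, the gap at a point of $\cP_i$ equals $P(z)-P(z_i)-v\tr(z-z_i)$. It vanishes on $F_i$ and, for fixed $z$, is affine in $(d,\lambda)\in\cP_i$.

Let $\tilde d\in\cD_i\cap\cD_j\cap\inte\cD$, and consider the nonempty polytope
\[
\cP_{ij}=\{(d,\lambda,\lambda'):(d,\lambda)\in\cP_i,\ (d,\lambda')\in\cP_j\}.
\]
At one of its vertices, $(d,(\lambda+\lambda')/2)$ is a price point with cell $F=\{\Gamma+\Gamma'=0\}$. This cell contains $\zs(\tilde d)\in F_i\cap F_j$, so its index is at least $r_*$. The difference $\Gamma-\Gamma'=(\lambda'-\lambda)\tr G(z-\zs(d))$ vanishes on $F$. Lemma~\ref{lem:chain}(i) therefore applies to $\nu_0=\lambda'-\lambda$. We truncate the chain to the length required for $r_*$. The affine functions
\[
\Phi_k(z)=(\nu_k\tr G-\nu_{k-1}\tr N)(z-\zs(d))
\]
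vanish on $F$. Hoffman's bound gives
\begin{equation}\label{eq:Phi}
|\Phi_k(z)|\le K\dist(z,F)\le K(\Gamma(z)+\Gamma'(z)),\qquad z\in\cZ .
\end{equation}
There are finitely many vertices, so one constant serves for all of them.

Write a general point of $\cP_{ij}$ as a convex combination of vertices, and take the same combination of their chains and of their functions $\Phi_k$. The gaps are affine in the price point, so the combined function still satisfies $|\Phi_k|\le K(\Gamma+\Gamma')$. In particular it vanishes at $\zs(d)$, so it has the displayed form with the combined chain. This proves~\eqref{eq:link0}--\eqref{eq:link} when $a=a'$.

For arbitrary $(a,\lambda)\in\cP_i$ and $(a',\lambda')\in\cP_j$, Hoffman's bound gives a point of $\cP_{ij}$ within $K\norm{a-a'}$ of $(a,\lambda,\lambda')$. Use its chain. The steady states and the gaps change by $O(\norm{a-a'})$ uniformly on $\cZ$, which~\eqref{eq:link0}--\eqref{eq:link} allow. \hfill$\square$

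\paragraph{Proof of Proposition~\ref{prop:rank}}
The map $\zs$ is continuous by~\eqref{eq:mono}. If $\norm{a-a'}$ is bounded below, the Lipschitz estimate is trivial and the zero chain works. By compactness, it suffices to treat $a,a'$ in a small neighborhood of a fixed $d^\circ$. Put $z=\zs(a)$, $z'=\zs(a')$, $\bar G=DG(z)$, and $\nu=\lambda'-\lambda$. The rows active at $z$ or $z'$ are active at $\zs(d^\circ)$. For each subset $S$ of those rows, $\bar G$ is uniformly injective or uniformly surjective on $\ker M_S$.

If $\nu=0$, then $z=z'$ and there is nothing to prove. Otherwise, write the subgradients in~\eqref{eq:kkt} as $M\tr y$ and $M\tr y'$, with nonnegative multipliers supported on active rows. Then
\[
\bar G\tr\nu=M\tr(y'-y)+O(\norm{z-z'}).
\]
Let $S=\{i:y_i+y_i'\ge c_0\norm\nu\}$ for a small constant $c_0>0$.

Suppose $\bar G$ is surjective on $\ker M_S$. Testing the last identity on this kernel gives $\norm\nu\le K(c_0\norm\nu+\norm{z-z'})$. For small $c_0$ we obtain $\norm\nu\le K\norm{z-z'}$. By~\eqref{eq:mono}, both norms are $O(\norm{a-a'})$, and the zero chain works.

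Suppose instead that $\bar G$ is injective on $\ker M_S$. Since $\Gamma(\tilde z)=y\tr(b_{\cZ}-M\tilde z)$, and likewise for $\Gamma'$,
\begin{equation}\label{eq:slack}
\norm\nu\,\norm{(b_{\cZ}-M\tilde z)_S}\le K(\rho(\tilde z)+\rho'(\tilde z)),\qquad\tilde z\in\cZ .
\end{equation}
By~\eqref{eq:mono}, the slacks in $S$ at $z$ and $z'$ are $O(\norm{a-a'})$. Also, $\bar G(z'-z)=a'-a+O(\norm{z-z'}^2)$. Injectivity gives $\norm{z-z'}\le K\norm{a-a'}$ on a sufficiently small neighborhood.

Injectivity also gives bounded matrices $R,R'$ with $N=R\tr\bar G+R'M_S$. Apply this identity to $\tilde z-z$, and use~\eqref{eq:slack} and~\eqref{eq:growth}. It follows that the vectors $R^k\nu$ satisfy~\eqref{eq:link} for $1\le k\le n$. Relation~\eqref{eq:link} also holds for $k=0$ with $\nu_{-1}=0$, because
\[
\rho(\tilde z)-\rho'(\tilde z)=\nu\tr(G(\tilde z)-a)+O(\norm{a-a'}).
\]
The combination~\eqref{eq:close} with $\nu_0=\nu$ therefore satisfies~\eqref{eq:link} and ends with $\nu_n=0$. \hfill$\square$

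\section{Proof of the Cost Inequality and the Upper Bounds}

\paragraph{Proof of Proposition~\ref{prop:switch}}
By~\eqref{eq:G},
\[
\ell(z_t)=\varphi(a_j)+\lambda_j\tr(d_t-a_j)+\rho_j(z_t)+\lambda_j\tr(x_t-x_{t+1}).
\]
Multiply by $w_j(t)$ and sum. Put
\[
X=\sum_{t,j}w_j(t)\rho_j(z_t),\qquad Y=\sum_{t,j}w_j(t)\norm{d_t-a_j}.
\]
Summation by parts in $t$ and then in $j$ gives
\begin{equation}\label{eq:transport}
\sum_{t,j}w_j(t)\lambda_j\tr(x_t-x_{t+1})=\sum_{t,j}\nabla\theta_j(t)(\lambda_{j+1}-\lambda_j)\tr x_t+O(1).
\end{equation}
Replacing $x_t$ by $x_t-\xs(a_j)$ changes the right side by
\[
\sum_j\big(\theta_j(T-1)-\theta_j(-1)\big)(\lambda_{j+1}-\lambda_j)\tr\xs(a_j).
\]
The first factor lies in $[0,1]$, is summable, and has total variation at most two in $j$. Another summation by parts bounds the change by $K(1+\sum_j\norm{\zs(a_{j+1})-\zs(a_j)})$.

Let $\nu_{j,k}$ be the chain linking the $j$th price point to the next one, and define
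\[
S_k=\sum_{t,j}\nabla^k\theta_j(t)\,\nu_{j,k-1}\tr(x_t-\xs(a_j)),\qquad1\le k\le\bar r+1.
\]
We use $\norm{a_j-a_{j+1}}\le\norm{d_t-a_j}+\norm{d_t-a_{j+1}}$. By~\eqref{eq:link0} and~\eqref{eq:weights}, the centered sum in~\eqref{eq:transport} equals $S_1+O(Y/L)$. For $1\le k\le\bar r$, relations~\eqref{eq:link}, \eqref{eq:G}, and~\eqref{eq:weights} give
\begin{align*}
S_k&=\sum_{t,j}\nabla^k\theta_j(t)\,\nu_{j,k}\tr(x_t-x_{t+1})+O\big((X+Y)/L\big)\\
&=S_{k+1}+O\big(1+(X+Y)/L\big).
\end{align*}
If $r=\infty$, then $S_{n+1}=0$. Otherwise, \eqref{eq:growth} and Young's inequality give
\[
|S_r|\le KL^{-r}\sum_{t,j}w_j(t)\norm{x_t-\xs(a_j)}\le\tfrac14X+KTL^{-2r}.
\]
Choose $L_0$ so that the terms $O(X/L)$ total at most $X/4$. This leaves $X/2$ and proves~\eqref{eq:switch}. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lq}(a)}
Extend $d_0,\ldots,d_{T-1}$ by constants to all integers. Fix $d^{\rm int}\in\inte\cD$ and set $b_i=(1-1/T)d_{iJL}+d^{\rm int}/T\in\inte\cD$. For each $i$, choose a price point over $b_i$ and a polytope $\cP_k$ containing it.

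The closed sets $\cD_k$ cover the segment $[b_i,b_{i+1}]\subset\inte\cD$. The intersection graph of their nonempty traces on this segment is therefore connected. A path with fewer than $J$ edges joins the two chosen polytopes. Select a price point over the segment from each intermediate polytope, and repeat points if needed. Proposition~\ref{prop:lq} yields consecutively $r_*$-linked points $(a_j,\lambda_j)$ with $a_j\in[b_i,b_{i+1}]$ for $iJ\le j\le(i+1)J$.

Since $\zs$ is Lipschitz, $\sum_j\norm{\zs(a_{j+1})-\zs(a_j)}\le KV_T$. Moreover,
\[
\norm{d_t-a_j}\le K/T+\sum_{k:\,|k-t|\le|t-jL|+JL}\norm{\Delta d_k}.
\]
After multiplication by $w_j(t)$ and summation, the coefficient of $\norm{\Delta d_k}$ is at most $K\sum_te^{-|k-t|/L}\le KL$. Hence $\sum_{t,j}w_j(t)\norm{d_t-a_j}\le K(1+LV_T)$. Apply~\eqref{eq:switch} to the optimal trajectory and use the Lipschitz bound on $\varphi$ to get
\begin{equation}\label{eq:opt}
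J_T^*\ge\sum_t\varphi(d_t)-K\big(1+LV_T+TL^{-2r_*}\big).
\end{equation}
For $r_*=\infty$, take $L=L_0$. Otherwise, take $L=\max\{L_0,\lceil(T/V_T)^{1/(2r_*+1)}\rceil\}$, and let $L\to\infty$ if $V_T=0$. Combining~\eqref{eq:opt} with~\eqref{eq:targetcost} proves (a) and the upper bound in (b). \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:nl}(a) and (c)}
For (c), repeat the preceding estimate with $a_j=d_{jL}$ and $L=L_0$, using Proposition~\ref{prop:rank}.

For (a), inequality~\eqref{eq:mono} gives only $\norm{\zs(d)-\zs(d')}\le K\norm{d-d'}^{1/2}$, so we add a deadband to~\eqref{eq:target}. Start with $\hat d_0=d_{-1}$. Keep the estimate unchanged unless its distance from $d_{t-1}$ exceeds $\omega^{2/3}$, and in that case reset it to $d_{t-1}$. Then $E_t=2\omega^{2/3}\le\gamma$ is valid for small $\omega$. Resets are at least $\omega^{-1/3}$ steps apart, and each moves the target by at most $K\omega^{1/3}$. By Proposition~\ref{prop:track}, the controller is safe and its cost is at most $\sum_t\varphi(d_t)+K(1+T\omega^{2/3})$.

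Now apply~\eqref{eq:switch} to the optimal trajectory with $r=1$, $a_j=d_{jL}$, and $L=\lceil\omega^{-1/3}\rceil$. This gives
\[
J_T^*\ge\sum_t\varphi(d_t)-K\big(1+T\omega L+TL^{-2}+(1+T/L)\sqrt{\omega L}\big).
\]
The error is $O(1+T\omega^{2/3})$. \hfill$\square$

\section{Proof of the Lower Bounds}

\paragraph{The linear lower bound}
Let $(d,\lambda)$ witness that safety has a positive price, and let $d_t\equiv d$. For small $\omega$, a safe controller must allow for every next disturbance within distance $\omega$ of $d$. Hence $h_i(x_t)\ge\omega$ for $t\ge1$. Hoffman's bound gives $\rho(z_t)\ge c\dist(z_t,F)\ge c\,\omega$. By~\eqref{eq:G},
\[
\sum_t\ell(z_t)=T\varphi(d)+\sum_t\rho(z_t)+\lambda\tr(x_0-x_T)\ge T\varphi(d)+cT\omega-K.
\]
Proposition~\ref{prop:track} with $E_t=0$ gives $J_T^*\le T\varphi(d)+K$. This proves Theorem~\ref{thm:nl}(d), and the lower bound in Theorem~\ref{thm:lq}(b) for $r_*=\infty$.

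\paragraph{Setup for a finite index}
We prove the remaining claims together. In the LQ case, choose a price point $(d^\circ,\lambda^\circ)$ that attains $r=r_*<\infty$ in the definition of $r_*$. For Theorem~\ref{thm:nl}(b), choose the stated point and let $r=1$. Denote its steady state, gap, cell, and direction space by $z^\circ$, $\Gamma^\circ$, $F$, and $\cT$. Put
\[
L=\lceil\omega^{-1/(2r+1)}\rceil,\qquad \delta=\eps L^{-r},\qquad \eta=\eps L^{-2r}.
\]
Here $\delta$ will be the amplitude of the stored state and $\eta$ that of the disturbance. We will fix a small $\eps\in(0,1)$ and then large integers $k_1,k_2$. Until they are fixed, the constants $c,K$ do not depend on them. The notation $o(\cdot)$ refers to $L\to\infty$ with these three parameters fixed.

\paragraph{A base point with two prices}
We construct $\bar d$, its steady state $\bar z\in F$, and a price point $(\bar d,\lambda_{\rm B})$ such that $\cD$ contains the ball of radius $c\delta$ about $\bar d$ and
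\begin{equation}\label{eq:rhoB}
\rho_{\rm B}(z)\ge c\dist(z,F)\ \text{ on }\cZ,\qquad
\rho_{\rm B}(z)=O(\delta^2)\ \text{ if }z\in F\text{ and }\norm{z-\bar z}=O(\delta).
\end{equation}
In the nonlinear case, take $(\bar d,\lambda_{\rm B})=(d^\circ,\lambda^\circ)$ and use Hoffman's bound and~\eqref{eq:growth}.

In the LQ case, choose $z^\sharp\in\ri F$ with $Gz^\sharp\in\inte\cD$, and put $e'=G(z^\sharp-z^\circ)$. Let $\cK$ be the polyhedral cone generated by $F-z^\circ$. Let $\dot z$ minimize $\frac12\zeta\tr Q\zeta$ over $\zeta\in\cK$ with $G\zeta=e'$. Its multiplier $\dot\lambda$ gives a vector $\dot v=G\tr\dot\lambda-Q\dot z$ with $\dot v\tr\dot z=0$ and $\dot v\tr\zeta\le0$ on $\cK$. Set
\[
\bar z=z^\circ+\delta\dot z,\qquad\bar d=d^\circ+\delta e',\qquad\lambda_{\rm B}=\lambda^\circ+\delta\dot\lambda .
\]
For small $\delta$, we have $\bar z\in F$, and the ball condition holds by convexity of $\cD$. The expression defining the gap at these data equals
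\[
\Gamma^\circ(z)-\delta\dot v\tr(z-z^\circ)\ge(c-K\delta)\dist(z,F)\ge0 .
\]
Hence~\eqref{eq:kkt} holds, and~\eqref{eq:growth} gives~\eqref{eq:rhoB}.

Choose a chain $\zeta_0,\ldots,\zeta_{r-1}$ from Lemma~\ref{lem:chain}(ii). In the LQ case, also require $\dot z+\zeta_0\in\ri\cK$. Density allows this, since $z^\sharp-z^\circ\in\ri\cK$ and $z^\sharp-z^\circ-\dot z\in\cT\cap\ker G$. Put $e=(-1)^{r+1}N\zeta_{r-1}$. Let $\lambda_{\rm A}$ maximize $\lambda\tr e$ over the price points at $\bar d$. Then
\begin{equation}\label{eq:ray}
\varphi(\bar d+\sigma e)=\varphi(\bar d)+\sigma\lambda_{\rm A}\tr e+o(\eta),\qquad0\le\sigma\le K\eta .
\end{equation}
In the nonlinear case $\bar d$ is fixed, and this follows from Lemma~\ref{lem:price}. In the LQ case, one polytope $\cD_i$ contains $d^\circ+\tau e'+\tau^2e$ for a sequence $\tau\downarrow0$. Write each of its inequalities at $d^\circ+\delta e'+\sigma e$ as $b_0+b_1\delta+b_2\sigma\ge0$. The first nonzero coefficient, if any, is positive. So $\cD_i$ contains all such points with $0<\delta\le c$ and $0\le\sigma\le c\delta$. Since $\varphi$ is quadratic on $\cD_i$ and $\eta/\delta\to0$, equation~\eqref{eq:ray} holds with error $O(\eta^2)$.

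\paragraph{Two pulses with a common beginning}
Let $\Psi(\tau)=\max\{\tau(1-\tau),0\}^{r+1}$. Its $r$th derivative is Lipschitz, and it is positive on $(0,4\tau_0]$ for some $\tau_0\in(0,1/8)$. With $\psi_t=\Psi((t-r)/L)$ and $t_1=\lfloor3\tau_0L\rfloor$, define
\[
\sigma_t^{\rm B}=\delta\,\Delta^r\psi_t,\qquad \sigma_t^{\rm A}=\sigma^{\rm B}_{\min\{t,\,2t_1-t\}} .
\]
For large $L$, both pulses are supported in $[0,2L)$, and they agree for $t\le t_1$. The pulse $\sigma^{\rm A}$ is nonnegative. Both have size $O(\eta)$ and increments $O(\eta/L)$. For small $\eps$, the sequences $d_t=\bar d+\sigma_te$ are therefore admissible.

\paragraph{A cheap reference for each pulse}
For a reference $\hat z_t\in\cZ$, put $\hat d_t=\hat x_{t+1}-f(\hat z_t)$ and call $\norm{d_t-\hat d_t}$ its defect. Both references below equal $\bar z$ for $t\le0$ and for $t\ge2L$.

For pulse A, let $\sigma_*=\max_t\sigma_t^{\rm A}\asymp\eta$ and $z_*=\zs(\bar d+\sigma_*e)$. Take $\hat z_t=\bar z+(\sigma_t^{\rm A}/\sigma_*)(z_*-\bar z)$. Its defect is
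\[
O\big(\norm{z_*-\bar z}^2+\norm{z_*-\bar z}/L\big)=o(\eta).
\]
Indeed, $\norm{z_*-\bar z}=O(\eta)$ in the LQ case. In the nonlinear case, \eqref{eq:growth} and~\eqref{eq:ray} give $\norm{z_*-\bar z}^2=o(\eta)=o(L^{-2})$. Convexity of $\ell$ and~\eqref{eq:ray} give $\ell(\hat z_t)\le\varphi(\bar d)+\sigma_t^{\rm A}\lambda_{\rm A}\tr e+o(\eta)$.

For pulse B, store the disturbance in the chain:
\[
\hat z_t=\bar z+\delta\sum_{k=0}^{r-1}\big((-\Delta)^k\psi_t\big)\zeta_k .
\]
The chain relations give $DG(z^\circ)(\hat z_t-\bar z)=\sigma_t^{\rm B}e+\hat x_t-\hat x_{t+1}$. In the nonlinear case, the defect is $O(\delta^2)$, and $\hat z_t\in F$ because $\bar z\in\ri F$.

In the LQ case the defect is zero, but we must check membership in $F$. Write
\[
(\hat z_t-z^\circ)/\delta=(1-\psi_t)\dot z+\psi_t(\dot z+\zeta_0)+\sum_{k=1}^{r-1}\big((-\Delta)^k\psi_t\big)\zeta_k .
\]
If $t-r$ has distance at least $m_0\ge2r$ from $\{0,L\}$, then $|\Delta^k\psi_t|\le K\psi_t/m_0$ for $1\le k<r$. For a large constant $m_0$, the right side thus lies in a bounded part of $\cK$, and $\hat z_t\in F$. At the remaining $O(1)$ times, $\norm{\hat z_t-\bar z}=O(\eta/L)$. We replace $\hat z_t$ by $\bar z$ there, which creates a total defect $O(\eta/L)$.

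In both cases, $\rho_{\rm B}(\hat z_t)\le K\delta^2$ by~\eqref{eq:rhoB}, and the terms $\lambda_{\rm B}\tr(\hat x_t-\hat x_{t+1})$ telescope. So for each type $\chi\in\{{\rm A},{\rm B}\}$,
\begin{equation}\label{eq:refcost}
\sum_{t=0}^{2L-1}\big(\ell(\hat z_t)-\varphi(\bar d)-\sigma_t^\chi\lambda_\chi\tr e\big)\le\epsilon_\chi,\qquad
\sum_{t=0}^{2L-1}\norm{d_t-\hat d_t}\le\epsilon_\chi,
\end{equation}
where $\epsilon_{\rm A}=o(\eta L)$ and $\epsilon_{\rm B}=K\delta^2L+o(\eta L)$. Each $\hat d_t$ is within $O(\eta)$ of $\bar d$, so it lies in $\cD$.

\paragraph{The controller must commit}
Let $I$ be the set of integers in $[0,2\tau_0L]$. With a preview of at most $\tau_0L/2$ steps, the controller produces the same $z_t$, $t\in I$, under both pulses. We claim that, whatever its state and memory at the start of the pulse,
\begin{equation}\label{eq:dichotomy}
\sum_{t\in I}\rho_{\rm B}(z_t)\ge c\eta L\qquad\text{or}\qquad\sum_{t\in I}\rho_{\rm A}(z_t)\ge c\delta^2L .
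\end{equation}
Since $e\notin DG(z^\circ)\cT$, Lemma~\ref{lem:chain}(i) gives a chain with $\nu_0\perp DG(z^\circ)\cT$ and $\nu_0\tr e=1$. Set $\nu_{-1}=0$. By~\eqref{eq:rhoB} and~\eqref{eq:growth}, for $0\le k<r$ and $z\in\cZ$,
\[
\big|\nu_k\tr(G(z)-\bar d)-\nu_{k-1}\tr(x-\bar x)\big|\le K\big(\dist(z,F)+\norm{z-\bar z}^2\big)\le K\rho_{\rm B}(z).
\]
With $y_{k,t}=\nu_k\tr(x_t-\bar x)$, equation~\eqref{eq:G} yields
\[
\sigma_t=\Delta y_{0,t}+O(\rho_{\rm B}(z_t)),\qquad
y_{k-1,t}=-\Delta y_{k,t}+O(\rho_{\rm B}(z_t)+\eta)\quad(1\le k<r).
\]
Fix a nonzero smooth $\phi\ge0$ with compact support in $(\tau_0,2\tau_0)$. Multiply the first relation by $\phi(t/L)$ and sum by parts $r$ times, using the second relation between the summations. The $k$th differences of $\phi(t/L)$ are $O(L^{-k})$, and they are supported in $I$ for large $L$. Therefore
\[
c\eta L\le\sum_{t\in I}\phi(t/L)\sigma_t\le K\sum_{t\in I}\big(\rho_{\rm B}(z_t)+L^{-r}\norm{z_t-\bar z}\big)+K\eta .
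\]
Either the first alternative in~\eqref{eq:dichotomy} holds, or $\sum_{t\in I}\norm{z_t-\bar z}\ge c\delta L$. In the latter case, the Cauchy--Schwarz inequality and~\eqref{eq:growth} give the second alternative.

\paragraph{Repeating the construction}
Divide time into blocks of length $2k_1k_2L$, with $k_1,k_2\ge2$. Start one pulse at the center of each complete block, and use $d_t=\bar d$ at all other times. Proceed through the blocks in order. Choose type B if the first alternative in~\eqref{eq:dichotomy} holds in that block, and type A otherwise. The choice is well defined because the values $z_t$ on the shifted window $I$ do not depend on the current or later types.

Concatenate the references and apply Proposition~\ref{prop:track} with $E_t=\norm{d_t-\hat d_t}$. Let $\chi(t)$ be the type of the block containing $t$, and let $\Sigma=T\varphi(\bar d)+\sum_t\sigma_t\lambda_{\chi(t)}\tr e$. By~\eqref{eq:refcost},
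\begin{equation}\label{eq:comp}
J_T^*\le\Sigma+K+K\sum_{\rm blocks}\epsilon_\chi .
\end{equation}

For the controller, apply Proposition~\ref{prop:switch} with window $k_2L$ and $a_j=\bar d$. Let $\lambda_j$ be the price of the type of the block containing $jk_2L$, with $\lambda_j=\lambda_{\rm B}$ outside the complete blocks. These points are $r$-linked. In the LQ case this follows from Proposition~\ref{prop:lq} and $\bar d\in\inte\cD$, and for $r=1$ it is automatic. During a pulse, the indices $j$ outside its block have total weight at most $Ke^{-k_1}$, which is at most $1/2$ for large $k_1$. Hence
\begin{equation}\label{eq:alg}
\sum_t\ell(z_t)\ge\Sigma+\sum_{\rm blocks}\Big(\tfrac14\sum_{t\in I}\rho_\chi(z_t)-Ke^{-k_1}\eta L-K\eta\Big)-K\big(1+T(k_2L)^{-2r}\big).
\end{equation}

Subtract~\eqref{eq:comp} from~\eqref{eq:alg}, distribute the last term over the blocks, and use~\eqref{eq:dichotomy}. Each complete block contributes at least
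\[
L^{1-2r}\Big(\min\{c\eps-K\eps^2,\ c\eps^2\}-K\eps e^{-k_1}-Kk_1k_2^{1-2r}-o(1)\Big).
\]
Choose $\eps$ so that the minimum is positive. Then choose $k_1$, and then $k_2$, so that each of the next two terms is at most a quarter of that minimum. For small $\omega$, the contribution is at least a positive constant times $L^{1-2r}$. There are $\lfloor T/(2k_1k_2L)\rfloor$ complete blocks, and the remaining terms are bounded. Thus
\[
\Reg(T)\ge cTL^{-2r}-K\ge cT\omega^{2r/(2r+1)}-K .
\]
The argument allows a preview of $\tau_0L/2$ steps. This proves Theorem~\ref{thm:lq}(b) for finite $r_*$, Theorem~\ref{thm:lq}(c), and Theorem~\ref{thm:nl}(b). \hfill$\square$

\end{document}
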